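# Change points versus fitness and aging: detecting a change in mean reproduction from one snapshot of a growing tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing tests for a change point from one snapshot of a growing network compare the data with a preferential attachment model. A rejection may therefore mean only that vertices age or differ in fitness. We show that for trees these explanations can be separated.

In our model a vertex gains children at a rate that depends on its degree, its age and a hidden fitness. The rule changes finitely often, at sizes proportional to the final size. Rules are smooth in age, at most linear in degree, nondegenerate at age zero and supercritical, and the first rule satisfies a Malthusian condition. We prove that the limiting fringe distribution of the final unlabelled tree records the mean reproduction curve of every epoch, up to the unit of time and at ages up to the length of that epoch. If one of these curves differs from the initial curve on that range, then no time-homogeneous single-type Crump–Mode–Jagers process has the same fringe distribution. This covers every nontrivial change in the affine model of Bhamidi, Jin and Nobel.

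We deduce that a single test is consistent against all such changes. Its rejection probability tends to zero under every Malthusian time-homogeneous process whose intensity has a density and whose limiting degree has a finite moment of some order $p>1$.

## 1. Introduction

A growing network is often observed only once, with no record of when its vertices arrived. Bhamidi, Jin and Nobel [5] asked what happens to such a network when its growth rule changes abruptly. For affine preferential attachment trees they found that the change alters the degree distribution, while the tail exponent is still set by the original rule. Later work showed how to detect such a change from the final network alone [4, 7].

These tests take an affine attachment rule with a constant parameter as the null hypothesis. But attachment in real networks also depends on age and on unobserved quality [10], and both effects alter the degree distribution without any change over time. So a basic question remains. Does a change point leave a trace that *no* unchanging mechanism could produce?

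We answer this question for trees, taking an unchanging mechanism to mean an arbitrary single-type general branching process. There are two aims.

(a) We identify information about the past that survives in one snapshot when no parametric form is assumed. Under Assumption 1.1, each epoch leaves behind its mean reproduction curve, at ages up to its own length.

(b) We deduce that a change in this curve cannot be imitated by any unchanging mechanism, and we construct a consistent test.

### 1.1. Organization of the paper

Sections 1.2 and 1.3 give the models and notation. Section 2 states the results, and Section 3 discusses related work and limitations. Section 4 proves the limit theorem for fringe subtrees. Section 5 contains the main argument, and Section 6 analyzes the test.

### 1.2. Model formulation

Let $\xi$ be a point process on $[0,\infty)$ with intensity measure $\mu=\mathbb E\xi$, and put
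$$m(\theta)=\int e^{-\theta t}\mu(dt).$$
In the Crump–Mode–Jagers process driven by $\xi$, one individual is born at time $0$. Every individual has children at ages given by its own independent copy of $\xi$. Write $\mathsf{BP}_\xi(t)$ for the family tree at time $t$ and $\sigma_v$ for the birth time of $v$.

We call this a **homogeneous model** if $\mu\{0\}<1$ and $m(\lambda)=1$ for some $\lambda>0$, the Malthusian parameter. Its snapshot $\mathcal T_n$ is the tree when it first has at least $n$ vertices, conditioned on survival. The law of $\xi$ is otherwise unrestricted. It may encode fitness, aging, death, multiple births, or any dependence on the individual's own past.

#### 1.2.1. Model with change points

Each vertex carries an unobserved mark $w$. The marks are i.i.d. in an arbitrary measurable space. A **rule** is a measurable function $h(w,t,k)\ge0$, the rate at which a vertex with mark $w$, age $t$ and out-degree $k$ gains a child.

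A rule that is followed forever defines a point process. Its intensity has a continuous density $\mu_h(t)$, and $c_h:=\mu_h(0)=\mathbb E\,h(w,0,0)$. A tree carries no unit of time, so we work with the **standardized mean reproduction curve**
$$\bar\mu_h(t)=c_h^{-1}\mu_h(t/c_h).$$

Fix $J\ge0$, fractions $0=\gamma_0<\gamma_1<\dots<\gamma_{J+1}=1$, and rules $h_0,\dots,h_J$. Start from one vertex. While the size lies in $[\lfloor\gamma_in\rfloor,\lfloor\gamma_{i+1}n\rfloor)$, every vertex, old or new, follows $h_i$. We call this period epoch $i$. We condition on reaching size $n$, and $\mathcal T_n$ is the unlabelled tree at that moment. Write $c_i=c_{h_i}$ and $\bar\mu_i=\bar\mu_{h_i}$.

**Assumption 1.1.** Every change point model in this paper satisfies the following.

(i) Each $h_i$ is twice continuously differentiable in $t$, and $h_i$, $|\partial_th_i|$ and $|\partial_t^2h_i|$ are at most $C(k+1)$.

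(ii) For each $i$, $\mathbb E[h_i(w,0,0)h_i(w,0,1)]>0$ and $\int_0^\infty\bar\mu_i(t)\,dt>1$.

(iii) The Laplace transform $m_0$ of $\bar\mu_0$ satisfies $m_0(\lambda)=1$ for some $\lambda>0$, and is finite at some $\theta<\lambda$.

The model of [5] is the case $J=1$, $h_0=k+1+\alpha$, $h_1=k+1+\beta$. Rules $h_i=f_i(k)$ give the standard model of [3].

### 1.3. Preliminary notation

For a finite rooted tree $T$, let $|T|$ be its size, $|v|$ the depth of a vertex $v$, and $T_v$ the subtree formed by $v$ and its descendants. The empirical **fringe distribution** of the snapshot is
$$\hat\pi_n(S)=|\mathcal T_n|^{-1}\#\{v:(\mathcal T_n)_v\cong S\}.$$
Adding a leaf or moving the root changes each of these counts by at most one, because the affected subtrees are nested. In particular, the root need not be observed. We write $\pi[F]=\sum_S\pi(S)F(S)$, and $\|\cdot\|$ is the $\ell^1$ norm.

The fringe distribution of a homogeneous model is [1]
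$$\pi_\xi(S)=\int_0^\infty\lambda e^{-\lambda x}\,\mathbb P(\mathsf{BP}_\xi(x)\cong S)\,dx. \tag{1.1}$$

For a change point model we use the **standard clock**, which runs at speed $c_i$ during epoch $i$. A **date** $x\ge0$ is standard time measured backwards from the observation. Given dates
$$0=a_{J+1}<a_J<\dots<a_1<a_0=\infty,$$
let epoch $i$ occupy $[a_{i+1},a_i)$. Put $\ell_i=a_i-a_{i+1}$ and $a=a_1$.

For a vertex born at date $x$, let $K(x,\cdot)$ be the law of its family tree at date $0$. Let $M(x,y)\,dy$, for $y<x$, be its expected number of children born at dates in $dy$. Put $M_-(x,y)=M(x,y)\mathbf 1\{y\le a\}$. Kernels act on functions from the left and on measures from the right, and $|R|$ is the total mass of a measure $R$. Define
$$\nu^+(dx)=\gamma_1\lambda e^{-\lambda(x-a)}\mathbf 1\{x>a\}\,dx,\qquad \nu=\sum_{l\ge0}\nu^+M_-^l,\qquad \pi=\nu K. \tag{1.2}$$
Finally, let $Y_z(T)=\sum_{v\in T}z^{|v|}$.

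## 2. Results

### 2.1. Asymptotics for the fringe distribution

**Theorem 2.1.** *Consider a change point model.*

*(a) There is a unique choice of dates with $\nu[a_i,\infty)=\gamma_i$ for $1\le i\le J+1$. With this choice, $\|\hat\pi_n-\pi\|\to0$ in probability.*

*(b) Let $\theta(z)$ solve $z\,m_0(\theta)=1$. For all $z>1$ sufficiently close to $1$,*
$$\sup\{p>0:\pi[Y_z^p]<\infty\}=\lambda/\theta(z). \tag{2.1}$$

From now on the dates are those of part (a).

**Remark 1.** Part (b) extends the long range dependence found in [5]. A whole family of tail exponents ignores the changes, and together these exponents determine $\bar\mu_0$.

Our main structural result says that the later epochs are recorded too.

**Theorem 2.2.** *Suppose that two change point models have the same fringe distribution. They may have different numbers of epochs and different mark spaces.*

*(a) If epoch $i$ of the first and epoch $j$ of the second share an interval of dates of length $\ell>0$, then $\bar\mu_i=\bar\mu'_j$ on $[0,\ell)$.*

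*(b) Let $\ell$ be the length of the shorter of the two final epochs. Then the point processes defined by the two final rules, in standard time, have the same law on $[0,\ell)$.*

Call the $i$th change **immediate** if $\bar\mu_{i-1}$ and $\bar\mu_i$ do not coincide on any interval $[0,\varepsilon)$. If both curves are real analytic on $[0,\infty)$, this just means that they differ.

**Corollary 2.3.** *Among change point models whose changes are all immediate, $\pi$ determines the number $J$ of changes, their dates $a_1,\dots,a_J$, and each curve $\bar\mu_i$ on $[0,\ell_i)$.*

### 2.2. Change point detection

Say that a model has a **change in mean reproduction** if, for some $i\ge1$, the curves $\bar\mu_i$ and $\bar\mu_0$ differ somewhere on $[0,\ell_i)$. These are the ages that a vertex born in epoch $i$ can reach before the epoch ends.

**Theorem 2.4.** *If a change point model has a change in mean reproduction, then $\pi\ne\pi_\xi$ for every homogeneous model $\xi$.*

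The competitor $\xi$ need not satisfy Assumption 1.1 or any further moment condition.

To construct a test, let $\mathcal X$ be the set of laws of point processes on $[0,\infty)$ with $m(1)\le1$. For $\xi\in\mathcal X$, define $\pi_\xi$ by (1.1) with $\lambda=1$. After rescaling time, $\mathcal X$ contains every homogeneous model. Put
$$\Delta_n=\inf_{\xi\in\mathcal X}\|\hat\pi_n-\pi_\xi\|.$$

**Theorem 2.5.** *(a) Consider a homogeneous model such that $\mu$ has a density and the root degree under $\pi_\xi$ has a finite moment of some order $p>1$. Then $\Delta_n=O_P((\log n)^{-1/2})$.*

*(b) For a change point model with a change in mean reproduction, $\Delta_n$ converges in probability to a strictly positive constant.*

*Hence the test that rejects when $\Delta_n>(\log n)^{-1/4}$ has error probability tending to zero under each fixed model in (a) or (b).*

**Corollary 2.6.** *Suppose that $h_0$ satisfies Assumption 1.1(iii). Then Theorems 2.4 and 2.5(b) apply in each of the following cases.*

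*(i) $h_i=f_i(k)$ with $0<f_i(k)\le C(k+1)$, and the $f_i$ are not all proportional. This includes the model of [5] whenever $\alpha\neq\beta$.*

*(ii) $h_i=F_i(w)(k+1)$ with $F_i$ positive and bounded, and the variables $F_i(w)/\mathbb EF_i(w)$ do not all have the same law.*

**Remark 2.** The limiting degree distribution alone could not give Theorem 2.4. Let $D$ be the limiting out-degree in case (i). It has mean one. The constant rule $f(k)=\mathbb P(D>k)/\mathbb P(D=k)$ has Malthusian parameter $1$, and the root degree of its fringe distribution has the law of $D$. This is the identity behind the estimator of [9].

## 3. Discussion

### 3.1. Change point detection in growing networks

The estimator of [5] follows the number of leaves through time. Banerjee, Bhamidi and Carmichael [3] allowed general attachment functions and gave a nonparametric estimator, which also uses the evolution of the tree.

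Bet, Bogerd, Castro and van der Hofstad [4] detected late changes of an affine parameter from one snapshot. Du, Gong and Xu [7] proved that their $\sqrt n$ threshold is optimal. These results are much more precise about rates than ours, but their null hypothesis is a one-parameter family. Ours is the class of general branching processes, and our alternatives also allow unknown fitness and aging.

### 3.2. Preferential attachment and branching processes

Fringe limits of branching processes go back to Nerman [16] and Aldous [1]. See [12] for a survey and [18] for preferential attachment. Garavaglia, van der Hofstad and Woeginger [10] studied rules that combine degree, fitness and age.

Gao, van der Vaart, Castro and van der Hofstad [9] estimated a constant degree-based rule from one snapshot. Hoffmann and Olivier [11] estimated an age-dependent rate from observed lifetimes. Falkenberg et al. [8] showed how a misspecified model can make a fixed growth rule appear time dependent. We know of no earlier published result that separates change points from all homogeneous branching mechanisms.

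### 3.3. Scope of the results

Some restriction on the null hypothesis is needed. The following example shows that i.i.d. life histories cannot simply be dropped.

In the model of [5], let the second epoch have deterministic length $s$. The new children of an old vertex of out-degree $d$ form a linear birth process with initial rate $d+1+\beta$. This process is a superposition of one such process with initial rate $1+\beta$ and $d$ independent ones with initial rate $1$.

Now run the $\alpha$-process forever. Give each of its vertices, at birth, a forest distributed as the progeny produced in time $s$ by a process of the first kind. Give it another forest, of the second kind, whenever it has a child in the $\alpha$-process. Vertices in these forests never reproduce. This mechanism never changes, yet its tree is always distributed as an $\alpha$-tree followed by a $\beta$-epoch.

Our theorems concern trees and changes at linear times. They do not cover changes that preserve all the standardized curves on the stated ranges. Corollary 2.3 identifies dates on the standard clock, and we do not know whether the fractions $\gamma_i$ are identifiable in this generality. Theorem 2.5 is a pointwise asymptotic statement, with no claim about optimal power or efficient computation.

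### 3.4. Proof techniques

The argument has three steps.

1. We weight a deep vertex by a negative power of the size of the surrounding tree. This extracts from $\pi$ a family of distributions $\pi_z$ that favour young vertices as $z$ grows.
2. We show that $z\mapsto\pi_z$ is a Laplace transform of $K(x,\cdot)$, up to an unknown Volterra operator.
3. We neutralize this operator using vertices that have a child just after their own birth. Such a child has almost the same birth date as its parent.

The first step uses the spine decomposition [1, 15], Patterson's device for forcing a series to diverge [17], and the Lau–Rao theorem [14]. The second is a version of Kalisch's similarity theorem for Volterra operators [13], which we prove in the form needed. Its use with a local uniqueness theorem for Laplace transforms follows Simon's approach to inverse spectral theory [19]. The embedded Galton–Watson argument in Section 4.3 is classical [6].

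## 4. Proofs

### 4.1. Preliminaries

Constants $c,C>0$ may change from line to line. We use four known results.

**(F1)** (Nerman [16, Theorem 6.3 and §7]; see [12, §5].) Consider a homogeneous model with non-lattice intensity and $m(\theta)<\infty$ for some $\theta<\lambda$. Let $\phi\ge0$ be a càdlàg function of an individual's age, which may depend on the marks and life histories of that individual and its descendants. Suppose that $\mathbb E\sup_te^{-\theta t}\phi(t)<\infty$ for some $\theta<\lambda$. Then, almost surely on survival, the average of $\phi_v(t-\sigma_v)$ over $v\in\mathsf{BP}(t)$ tends to $\int\lambda e^{-\lambda x}\mathbb E\phi(x)\,dx$.

**(F2)** (Lau–Rao [14].) Let $\varrho$ be a locally finite, absolutely continuous measure on $[0,\infty)$. Let $r\ge0$ be locally integrable and not a.e. zero, with $r(y)=\int r(y+t)\varrho(dt)$ for a.e. $y\ge0$. Then $r(y)=ce^{-\theta y}$ a.e., where $\int e^{-\theta t}\varrho(dt)=1$.

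**(F3)** (See [19, Appendix 2].) If $f\in L^1[0,X]$, $b\le X$, and $\int_0^Xe^{-zx}f(x)\,dx=O(e^{-bz})$ as $z\to+\infty$, then $f=0$ a.e. on $[0,b]$.

**(F4)** (Titchmarsh [20].) If $f$ and $\beta$ are continuous on $[0,\ell]$, $\beta(0)\neq0$, and $f*\beta=0$ on $[0,\ell]$, then $f=0$.

We also use a coupling. Give each vertex a unit Poisson process on $\mathbb R\times\mathbb R_+$. It has a child at time $s$ for each atom $(s,u)$ with $u$ below its current rate, and the child is named after that atom. By induction over births, the tree grown under any schedule of our rules is contained in the **dominating tree**, grown with the rule $C(k+1)$.

Sizes and degrees in the dominating tree are bounded by Yule processes. So a vertex of out-degree $k$ has, a time $t$ later, an out-degree $D$ with
$$\mathbb E(D+1)^j\le C_j(k+1)^je^{C_jt}. \tag{4.1}$$
Moreover, the expected number of descendants that it gains through new children is at most $(k+1)e^{Ct}$.

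**Lemma 4.1.** *Let $\omega$ be Lebesgue measure plus a unit atom at each change date. In a change point model the following hold.*

*(i) There are a bounded function $\kappa$ and a kernel $Q$ with $|Q(s,y)|\le Ce^{C(s-y)}$ such that*
$$M(x,y)=1+\kappa(y)(x-y)+\int_{(y,x]}(x-s)Q(s,y)\,\omega(ds). \tag{4.2}$$
*In particular, $1-C(x-y)\le M(x,y)\le Ce^{C(x-y)}$.*

*(ii) The $j$th moment of $|T|$ under $K(x,\cdot)$ is at most $C_je^{C_jx}$.*

*(iii) The point process of each rule has a continuous second factorial moment density, which is positive at $(0,0)$.*

*Proof.* (i) Let $\vartheta(x)$ be the real time that has elapsed since date $x$. It is linear within each epoch. Fix the mark $w$ and the date $y$. A vertex born a real time $b$ before the observation has, at a date $s$ in epoch $i$, the rate
$$r(s,k;b)=h_i(w,b-\vartheta(s),k)/c_i.$$
Let $u(s,k;b)$ be its expected rate at date $y$, given out-degree $k$ at date $s\ge y$. Then $M(x,y)=\mathbb E\,u(x,0;\vartheta(x))$, and
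$$\partial_su(s,k;b)=r(s,k;b)\,[u(s,k+1;b)-u(s,k;b)].$$
If $D_\sigma$ is the out-degree at date $\sigma$, Duhamel's formula gives
$$\partial_bu(s,k;b)=\mathbb E\Big[\partial_br(y,D_y;b)+\int_y^s\partial_br(\sigma,D_\sigma;b)\big[u(\sigma,D_\sigma+1;b)-u(\sigma,D_\sigma;b)\big]d\sigma\ \Big|\ D_s=k,\,w\Big].$$
Apply the formula a second time, and use (4.1) and Assumption 1.1(i). This yields
$$|\partial_b^ju|\le C(k+1)^{j+1}e^{C(s-y)},\qquad j=0,1,2.$$
The same bounds justify the differentiations by dominated convergence.

For $x$ in epoch $i$ and $b=\vartheta(x)$, we therefore have
$$\partial_xM(x,y)=c_i^{-1}\,\mathbb E\big[h_i(w,0,0)\,(u(x,1;b)-u(x,0;b))+\partial_bu(x,0;b)\big].$$
This is bounded by $Ce^{C(x-y)}$. Within each epoch it is absolutely continuous in $x$, and its derivative obeys the same bound. The standard clock gives $M(y+,y)=1$. Taylor's formula now gives (4.2), with the jumps of $\partial_xM$ supplying the atoms. The lower bound on $M$ follows from (4.2) when $x-y\le1$, and from $M\ge0$ otherwise.

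(ii) Compare with the dominating tree.

(iii) At ages $s\le t$, the density is the expectation of the rate at age $s$ times the conditional mean rate at age $t$ given a birth at age $s$. This is continuous by dominated convergence. At $(0,0)$ it is a positive multiple of $\mathbb E[h_i(w,0,0)h_i(w,0,1)]$. ∎

By (4.1), and because $M$ is bounded on $[0,a]^2$,
$$M\mathbf 1(x)\le C\Big(1+\int_0^{(x-a)_+}\bar\mu_0\Big),\qquad |RM_-^l|\le|RM|\,\frac{C^l}{(l-1)!}\quad(l\ge1). \tag{4.3}$$
Thus $\nu$ is finite. By construction $\nu M=\nu$. So once $|\nu|=1$, the root degree under $\pi$ has mean one.

### 4.2. Convergence of the fringe distribution

We prove Theorem 2.1(a). Let $\tau$ be the time at which the size reaches $\lfloor\gamma_1n\rfloor$. We work on the event that the $h_0$-process survives. The argument will show that this event differs from reaching size $n$ by probability $o(1)$.

Call the vertices present at time $\tau$ old. Assign each later vertex to the **cluster** of its most recent old ancestor. Given the state at time $\tau$, the clusters are independent. By (F1), the out-degrees $d_v$ at time $\tau$ satisfy
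$$\lim_{D\to\infty}\limsup_{n\to\infty} n^{-1}\sum_{v\text{ old}}(d_v+1)\mathbf 1\{d_v>D\}=0\quad\text{a.s.} \tag{4.4}$$

*Deterministic lengths.* First give the later epochs fixed lengths, and fix a tree $S$. Let $\chi_v$ be the number of vertices, among $v$ and its cluster, whose final subtree is isomorphic to $S$.

The conditional mean of $\chi_v$ is at most $C(d_v+1)$. As a function of the age of $v$ at the change, it is continuous between births in the subtree of $v$. So (F1) applies, and the conditional mean of $n^{-1}\sum_v\chi_v$ tends to $(\nu K)(S)$. Here $\nu^+$ accounts for the old vertices, and $\nu^+M_-^l$ for generation $l$ of the clusters.

The conditional fluctuations are $o_P(n)$, for two reasons.

- The cluster contributions are independent and have bounded variance when $d_v\le D$. The remaining clusters are controlled by (4.4).
- An old vertex can itself contribute only if its subtree at time $\tau$ has at most $|S|$ vertices. Its indicator is then independent of all but at most $2|S|$ of the other such indicators.

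The same argument shows that the total size divided by $n$ tends to $|\nu|$.

The density $r$ of $\nu$ satisfies $r(y)=\int_y^\infty r(x)M(x,y)\,dx$. It is positive on $(a,\infty)$, and $M\ge1/2$ near the diagonal, so it is positive everywhere. Hence the limiting size is continuous and strictly increasing in the length of the current epoch. It is unbounded because the rule is supercritical. So there is a unique choice of $\ell_1,\ell_2,\dots$, made in turn, for which the limiting size at the end of epoch $i$ is $\gamma_{i+1}n$.

*Random lengths.* Consider all schedules whose switching and stopping times lie within $\varepsilon$ of these deterministic ones. They agree outside a fixed set of times of length at most $2J\varepsilon$. They therefore give $v$ the same cluster, unless its dominating cluster has a birth in that set.

By (4.4), the conditional expected total size of these exceptional clusters is at most $(\delta(\varepsilon)+o(1))n$, where $\delta(\varepsilon)\to0$ as $\varepsilon\to0$. The schedules give sizes and fringe counts that differ by at most twice this total size.

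Since the limiting size is strictly increasing, induction on $i$ shows that the actual length of epoch $i$ tends to $\ell_i$ in probability. Hence $\hat\pi_n(S)\to\pi(S)$ in probability for each $S$. Both are probability distributions, so $\|\hat\pi_n-\pi\|\to0$ in probability. ∎

### 4.3. Proof of the tail exponents

**Lemma 4.2.** *Consider any homogeneous model, and let $\theta=\theta(z)$ solve $z\,m(\theta)=1$. For $z>1$ sufficiently close to $1$ and every $\varepsilon>0$, there are $C,c,q>0$ such that, for all large $x$,*
$$\mathbb E\,Y_z(\mathsf{BP}(x))\le Ce^{(\theta+\varepsilon)x},\qquad \mathbb P\big(Y_z(\mathsf{BP}(x))\ge e^{(\theta-\varepsilon)x},\ |\mathsf{BP}(x)|\ge e^{cx}\big)\ge q.$$

*Proof.* The expectation equals $\sum_kz^k\mu^{*k}[0,x]$. This is at most $e^{(\theta+\varepsilon)x}\sum_k(z\,m(\theta+\varepsilon))^k$, and the series converges.

Let $b\in(0,\infty)$ be the mean of the probability measure $ze^{-\theta t}\mu(dt)$. It does not decrease as $z\downarrow1$, so $\theta b>\log z$ for $z$ close to $1$. Fix a small $\delta>0$. The law of large numbers for this measure gives, for some large $k$,
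$$\mu^{*k}[0,k(b+\delta)]>z^{-k}e^{\theta k(b-2\delta)}=:A>1.$$
Form a Galton–Watson process in which the offspring of an individual are its generation-$k$ descendants born within time $k(b+\delta)$ of its own birth. The offspring mean exceeds $A$. So with positive probability, generation $l$ has at least $A^l$ members for all large $l$.

On this event, at time $lk(b+\delta)$ the size is at least $A^l$ and $Y_z\ge e^{\theta lk(b-2\delta)}$. Take $\delta$ small and use monotonicity in time. ∎

Inserting the lemma in (1.1) proves (2.1) for every homogeneous model. Finiteness for $p<\lambda/\theta(z)<1$ follows from Jensen's inequality. Divergence for $p>\lambda/\theta(z)$ follows from the lower bound.

In a change point model, the tree of a vertex born at a date $x>a$ contains its tree at date $a$. So the lower bound persists. After date $a$, the drift of $Y_z$ is at most
$$C\sum_vz^{|v|+1}(d_v+1)\le C(1+z)Y_z.$$
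Hence the later epochs multiply the mean of $Y_z$ by at most a constant, and the upper bound persists too. This proves Theorem 2.1(b). ∎

**Corollary 4.3.** *If a homogeneous model has the same fringe distribution as a change point model, then after rescaling time its intensity is $\bar\mu_0(t)\,dt$.*

*Proof.* Rescale so that the two Malthusian parameters agree. By (2.1), $m=m_0$ on an interval, and this determines the measure. ∎

## 5. Analysis of the fringe distribution

In this section a **model** is one of two things:

- a change point model, or
- a homogeneous model whose intensity is $\bar\mu_0(t)\,dt$ for some initial rule satisfying Assumption 1.1.

In the second case there is a single epoch and $a=0$. Also $K(x,\cdot)$ is the law of $\mathsf{BP}(x)$, $M(x,y)=\bar\mu_0(x-y)$, and $\nu$ is exponential with rate $\lambda$. Formulas (4.2) and (4.3) still hold, since they concern only $M$. Parts (ii) and (iii) of Lemma 4.1 are not assumed in this case.

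### 5.1. Tilted fringe distributions

For $z\ge1$, let $R_z$ be the probability measure proportional to
$$\sum_{l\ge0}z^l\,\big(e^{-\theta(z)x}\mathbf 1\{x>a\}\,dx\big)M_-^l,$$
and put $\pi_z=R_zK$. Then $R_1=\nu$ and $R_z=zR_zM$. By (4.3) and Assumption 1.1(iii), $z\mapsto\pi_z(S)$ extends to a real analytic function on a neighbourhood of $[1,\infty)$.

The measure $R_z$ is the only probability measure $R$ with $R=zRM$. Indeed, such an $R$ has a density, and (F2) shows that this density is a multiple of $e^{-\theta(z)x}$ on $(a,\infty)$. Now iterate $R=R|_{(a,\infty)}+zRM_-$. The remainder tends to zero by (4.3).

**Proposition 5.1.** *If two models have the same fringe distribution, then they have the same $\pi_z$ for every $z\ge1$.*

*Proof.* Fix $\eta>0$. Write $x_v$ for the birth date of $v$, and $\mathbb E_x$ for expectation when the root is born at date $x$. For $k\ge1$, define a measure $W_k$ on dates by
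$$W_k(\phi)=\int\nu(dx)\,\mathbb E_x\sum_{|v|=k}(|T|-|T_v|)^{-\eta}\phi(x_v).$$
Given $x_v$, the subtree $T_v$ is independent of the rest of the tree. Therefore
$$(W_kK)(S)=\pi\Big[\sum_{|v|=k}(|T|-|T_v|)^{-\eta}\mathbf 1\{T_v\cong S\}\Big]. \tag{5.1}$$
So $W_kK$ and $|W_k|$ depend only on $\pi$. The same is true of the radius of convergence $z=z(\eta)$ of $\sum_k|W_k|s^k$. We will recover $\pi_{z(\eta)}$ from (5.1).

*Step 1: an approximate recursion.* Let $v$ have depth $k+1$ and parent $u$. Then
$$|T|-|T_v|=(|T|-|T_u|)+(|T_u|-|T_v|),$$
and the first term is at least $k$. Hence
$$W_kM^{[k]}\le W_{k+1}\le W_kM, \tag{5.2}$$
where
$$M^{[k]}\phi(x)=\mathbb E_x\sum_{|v|=1}\Big(1+\frac{|T|-|T_v|}{k}\Big)^{-\eta}\phi(x_v).$$
The kernels $M^{[k]}$ increase to $M$. The upper bound in (5.2) also holds for $k=0$, with $W_0=\nu$.

*Step 2: the spine.* Let $\xi$ be the initial reproduction process, in standard time. Let $(X_j,\xi_j)$, $j\ge1$, be i.i.d. pairs with law given by
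$$\mathbb E\,\Phi(X_1,\xi_1)=\mathbb E\sum_{t\in\xi}e^{-\lambda t}\,\Phi(t,\xi-\delta_t).$$
Let $Z_j(y)$ be the size at time $y$ of the family whose founder reproduces according to $\xi_j$ and whose other members use independent copies of $\xi$. Put
$$N_k(y)=\sum_{j=1}^kZ_j(y+X_1+\dots+X_j),\qquad \zeta_k(y)=\mathbb E\,N_k(y)^{-\eta},\qquad\zeta_0=1.$$
Each $\zeta_k$ is nonincreasing.

Consider a vertex $v$ of depth $k$ born at a date $x>a$. Its ancestors were also born before the first change. In the definition of $W_k$, change variables from the root's date to $x$. This produces a factor $e^{-\lambda t}$ for each age at birth $t$ along the ancestral line. Under the resulting law, the number of vertices outside $T_v$ at date $a$ is distributed as $N_k(x-a)$.

The final number of vertices outside $T_v$ is at least this large. Its conditional mean is at most $C$ times as large, by the dominating tree. Jensen's inequality gives
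$$c\,\zeta_k(x-a)\,\nu(dx)\le W_k(dx)\le\zeta_k(x-a)\,\nu(dx)\qquad\text{on }(a,\infty). \tag{5.3}$$
In particular, $\zeta_k(\delta)\le C_\delta|W_k|$ for each $\delta>0$. Also, (5.2) and (5.3) give $W_k\le\zeta_k(0)\nu+W_{k-1}M_-$, and so
$$W_k\le\sum_{l=0}^k\zeta_{k-l}(0)\,\nu M_-^l. \tag{5.4}$$

*Step 3: $1<z(\eta)<\infty$, and $z(\eta)\to1$ as $\eta\to0$.* The process $\xi$ has mean total mass greater than one, so $\xi_1$ is nonempty with positive probability. By Lemma 4.2, $\mathbb P(Z_1(y)\ge e^{cy})\ge q>0$ for large $y$.

Outside an event of probability exponentially small in $k$, two things then hold: $X_1+\dots+X_{\lceil k/2\rceil}\ge c_1k$, and $Z_j(c_1k)\ge e^{cc_1k}$ for some $j\in(k/2,k]$. Hence $\zeta_k(0)$ decays exponentially. By (5.4) and (4.3), so does $|W_k|$. Thus $z(\eta)>1$.

Next, fix $\varepsilon\in(0,1)$. Choose $D$ so that the event
$$\Big\{X_j\le D,\ \sum_{t\in\xi_j}e^{-2\lambda t}\le D\Big\}$$
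has probability at least $1-\varepsilon$. We have $\mathbb E|\mathsf{BP}(y)|\le Ce^{2\lambda y}$. So, conditionally on these events for all $j\le k$, the mean of $N_k(1)$ is at most $C_Dke^{2\lambda Dk}$. By Jensen's inequality,
$$\zeta_k(1)\ge(1-\varepsilon)^k(C_Dke^{2\lambda Dk})^{-\eta}.$$
Hence $z(\eta)\le e^{2\lambda D\eta}/(1-\varepsilon)$, which proves the claim.

*Step 4: averaging.* Choose a nondecreasing sequence $(b_k)$ with $b_0=1$, $b_{k+1}/b_k\le2$ and $b_{k+1}/b_k\to1$, such that $b_kz^k|W_k|\ge1$ infinitely often. To do so, keep the ratio equal to $1+1/j$ until that inequality next holds, and then increase $j$. For $s<z$, put
$$A(s)=\sum_{k\ge1}b_ks^k|W_k|,\qquad R^{(s)}=A(s)^{-1}\sum_{k\ge1}b_ks^kW_k.$$
Then $A(s)<\infty$, and $A(s)\to\infty$ as $s\uparrow z$.

Choose $\delta>0$ with $\mathbb P(X_1\le\delta)\le1/(4z)$. Dropping the first term of $N_{k+1}$ gives, for $k\ge1$,
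$$\zeta_{k+1}(0)\le\mathbb E\,\zeta_k(X_1)\le\frac{\zeta_k(0)}{4z}+C_\delta|W_k|.$$
It follows that $\sum_kb_ks^k\zeta_k(0)\le C(1+A(s))$. By (5.4), for $s$ near $z$,
$$R^{(s)}\le C\nu^*,\qquad\nu^*=\sum_{l\ge0}(2z)^l\nu M_-^l.$$
Both $\nu^*$ and $\nu^*M$ are finite, by (4.3).

Along a sequence $s\uparrow z$, the densities $dR^{(s)}/d\nu^*$ therefore converge weak-$*$ in $L^\infty(\nu^*)$. The limit is the density of a probability measure $R$. For bounded $\phi\ge0$, fixed $k_0$ and $\varepsilon>0$, (5.2) gives
$$sR^{(s)}(M^{[k_0]}\phi)-o(1)\le R^{(s)}(\phi)\le(1+\varepsilon)zR^{(s)}(M\phi)+o(1).$$
All the integrands lie in $L^1(\nu^*)$. Let $s\uparrow z$ along the sequence, and then let $k_0\to\infty$ and $\varepsilon\to0$. We obtain $R=zRM$, so $R=R_z$.

Every subsequential limit is the same, so $\pi_z(S)=\lim_{s\uparrow z}(R^{(s)}K)(S)$. By (5.1), this depends only on $\pi$. The two models therefore have the same $\pi_z$ at the points $z(\eta)$, which accumulate at $1$. Analyticity completes the proof. ∎

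### 5.2. A normal form for the mean kernel

Let $G_k=M^k\mathbf 1$. Thus $G_k(x)$ is the mean size of generation $k$ in the family of a vertex born at date $x$. Each $G_k$ is continuous, and $R_z(G_k)=z^{-k}$. Let $Vf(x)=\int_0^xf$.

**Lemma 5.2.** *Put $\Lambda(x)=\exp\int_0^x\kappa$. There is a kernel $p$ with $|p(x,r)|\le Ce^{Cx}$ such that the operator*
$$Pf(x)=\Lambda(x)f(x)+\int_0^xp(x,r)f(r)\,dr$$
*maps $x^k/k!$ to $G_k$ for every $k$. For each $X>0$, $P$ is invertible on the bounded measurable functions on $[0,X]$ and on $C[0,X]$, and $MP=PV$.*

*Proof.* The function $\varphi_z=\sum_kz^kG_k$ is the unique locally bounded solution of $\varphi=1+zM\varphi$. By (4.2),
$$M\varphi(x)=V\varphi(x)+\int_{[0,x]}(x-s)\,\mathcal A\varphi(ds),$$
where
$$\mathcal A\varphi(ds)=\kappa(s)\varphi(s)\,ds+\Big(\int_0^sQ(s,y)\varphi(y)\,dy\Big)\omega(ds).$$
Inverting $I-zV$ turns the equation into the equivalent form
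$$\varphi(x)=e^{zx}+\int_{[0,x]}\big(e^{z(x-s)}-1\big)\,\mathcal A\varphi(ds). \tag{5.5}$$

Substitute $\varphi(x)=\Lambda(x)e^{zx}+\int_0^xp(x,r)e^{zr}dr$, and use $\Lambda=1+V(\kappa\Lambda)$. Then (5.5) holds for every $z$ provided that
$$p(x,r)=-\kappa(r)\Lambda(r)+\int_{s\in[0,x]}\big[q(ds,r-x+s)-q(ds,r)\big]. \tag{5.6}$$
Here $q(ds,r)=0$ unless $0\le r<s$, and in that range
$$q(ds,r)=\kappa(s)p(s,r)\,ds+\Big(Q(s,r)\Lambda(r)+\int_r^sQ(s,y)p(y,r)\,dy\Big)\omega(ds).$$

Equation (5.6) does not involve $z$. Consider the norm $\sup_{r\le x}e^{-bx}|p(x,r)|$ with $b$ large. The inhomogeneous part of (5.6) has finite norm, and the linear part has operator norm $O(1/b)$. So (5.6) has a solution of finite norm. Comparing Taylor coefficients in $z$ gives $P(x^k/k!)=G_k$.

The operator $P$ is bounded in the supremum norm and maps polynomials to continuous functions. It therefore preserves $C[0,X]$. The operator $\Lambda^{-1}P-I$ is a Volterra operator with bounded kernel, so the Neumann series inverts $P$ on both spaces. Finally, $MP=PV$ holds on polynomials and extends by continuity in $L^1[0,X]$. ∎

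**Lemma 5.3.** *Let $F\ge0$ be a function on trees such that $H(x):=\mathbb E_xF(T)\le Ce^{Cx}$. Then, for each $X>0$, as $z\to\infty$,*
$$\pi_z[F]=\int_0^Xze^{-zx}(P^{-1}H)(x)\,dx+O\big(e^{-zX+o(z)}\big).$$

*Proof.* We first bound the tail of $R_z$. Fix $\varepsilon\in(0,1)$, and put $z'=(1-\varepsilon)z$ and $b=(1-\varepsilon)z'$. We have $M(x,y)\ge1-C(x-y)$, and a truncated exponential variable of rate $b$ has mean at most $1/b$. So for large $z$,
$$1+z'\int_0^xM(x,y)e^{by}\,dy\ge1+\frac{z'}{b}\Big(1-\frac Cb\Big)(e^{bx}-1)\ge e^{bx}.$$
Iterating gives $e^{bx}\le\varphi_{z'}(x)$. Hence
$$\int e^{(1-\varepsilon)^2zx}R_z(dx)\le\sum_k(z'/z)^k=1/\varepsilon. \tag{5.7}$$

For large $z$, it follows that the signed measure $R_zP$ has a finite exponential moment. It integrates $x^k/k!$ to $R_z(G_k)=z^{-k}$. It is therefore the measure $ze^{-zx}dx$.

Let $\tilde H$ equal $P^{-1}H$ on $[0,X]$ and $0$ elsewhere. Then $H-P\tilde H$ vanishes on $[0,X]$ and is $O(e^{Cx})$. By (5.7),
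$$R_z(H)-R_z(P\tilde H)=O(e^{-zX+o(z)}).$$
Since $\pi_z[F]=R_z(H)$, this is the assertion. ∎

### 5.3. Proofs of Theorems 2.2 and 2.4

Consider two models with the same fringe distribution. Assume that the first is a change point model, and mark objects of the second with primes. Fix $X>0$ and put $L=P'P^{-1}$ on $[0,X]$. By Lemma 5.2,
$$Lf(x)=\varrho(x)f(x)+\int_0^x\varrho(x,r)f(r)\,dr,\qquad LG_k=G'_k,\qquad LM=M'L. \tag{5.8}$$
Here $\varrho(x)=\Lambda'(x)/\Lambda(x)$ is positive and Lipschitz, and the kernel $\varrho(x,r)$ is bounded. The inverse $L^{-1}$ has the same form.

*Step 1: $L$ respects branching.* Define
$$B_j(f_1,\dots,f_j)(x)=\mathbb E_x\sum f_1(x_{v_1})\cdots f_j(x_{v_j}),$$
where the sum is over ordered $j$-tuples of distinct children of the root.

Let $F(T)$ count the $j$-tuples of vertices that have depths $k_1+1,\dots,k_j+1$ and lie in distinct branches at the root. Then $H=B_j(G_{k_1},\dots,G_{k_j})$, and likewise for $H'$.

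In a change point model, $H$ grows at most exponentially, by Lemma 4.1(ii). If the second model is homogeneous, then $H'$ is nondecreasing. So for a fixed large $z$, Proposition 5.1 and (5.7) give
$$e^{-\theta(z)x}H'(x)\le\pi'_z[F]=\pi_z[F]<\infty.$$
Thus $H'$ also grows at most exponentially. Taking all $k_i=0$ shows that the factorial moment measures of the second model are locally finite.

Now apply Proposition 5.1, Lemma 5.3 and (F3). They give $P^{-1}H=P'^{-1}H'$ a.e. on $[0,X]$. The span of the $G_k$ is dense in $C[0,X]$, by Lemma 5.2. Hence, for all $f_1,\dots,f_j\in C[0,X]$,
$$LB_j(f_1,\dots,f_j)=B_j'(Lf_1,\dots,Lf_j)\quad\text{a.e.} \tag{5.9}$$

*Step 2: restriction to a common epoch.* Suppose that $(b,X)$ lies within one epoch of each model. Let $\bar\mu,\bar\mu'$ be the standardized curves of these epochs, and let $\mu_2,\mu_2'$ be the corresponding second factorial moment measures.

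Let $\mathcal H$ be the space of continuous functions on $(-\infty,X]$ that vanish on $(-\infty,b]$. Both $L$ and $L^{-1}$ preserve $\mathcal H$. For $f,g\in\mathcal H$,
$$Mf=\bar\mu*f,\qquad B_2(f,g)(x)=\iint f(x-s)\,g(x-t)\,\mu_2(ds,dt),$$
and the same formulas hold with primes. These functions lie in $\mathcal H$. So on $\mathcal H$ the identity (5.9) with $j=2$ holds at every point.

By Lemma 4.1(iii), $\mu_2$ has a continuous density. Let $\beta(s)$ be its value at $(s,0)$. Then $\beta(0)>0$.

*Step 3: a child born at age zero.* Let $\chi$ be a continuous probability density on $\mathbb R$ supported in $[0,1]$. Fix $x\in(b,X)$ and $f\in\mathcal H$. For small $\varepsilon$, put
$$g_\varepsilon(y)=\varepsilon^{-1}\chi\big((x-y)/\varepsilon\big).$$
We evaluate the identity $LB_2(L^{-1}f,g_\varepsilon)=B_2'(f,Lg_\varepsilon)$ at $x$.

The function $B_2(L^{-1}f,g_\varepsilon)$ is bounded uniformly in $\varepsilon$ and vanishes to the left of $x-\varepsilon$. Its value at $x$ tends to $(\beta*L^{-1}f)(x)$. By (5.8), the left side therefore tends to $\varrho(x)(\beta*L^{-1}f)(x)$.

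The function $Lg_\varepsilon$ vanishes to the left of $x-\varepsilon$, and equals $\varrho(x)g_\varepsilon+O(1)$ on $[x-\varepsilon,x]$. So the right side is
$$\varrho(x)B_2'(f,g_\varepsilon)(x)+O\big(\mu_2'([0,X-b]\times[0,\varepsilon])\big).$$
The error tends to zero, because $\mu_2'$ is locally finite and no child is born at age exactly zero. We conclude that
$$(\beta*L^{-1}f)(x)=\lim_{\varepsilon\to0}\iint f(x-s)\,\varepsilon^{-1}\chi(t/\varepsilon)\,\mu'_2(ds,dt). \tag{5.10}$$

*Step 4: conclusion.* The right side of (5.10) commutes with the shifts $f\mapsto f(\cdot-r)$, $r\ge0$. So the bounded operator $f\mapsto\beta*L^{-1}f$ on $\mathcal H$ commutes with these shifts. It then commutes with $M'$, which is an integral of shifts. Using $L^{-1}M'=ML^{-1}$, we get
$$\bar\mu'*\beta*L^{-1}f=\beta*L^{-1}M'f=\beta*\bar\mu*L^{-1}f.$$
Since $L^{-1}f$ ranges over all of $\mathcal H$, we have $(\bar\mu-\bar\mu')*\beta=0$ on $[0,X-b]$. By (F4),
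$$\bar\mu=\bar\mu'\quad\text{on }[0,X-b]. \tag{5.11}$$

**Proof of Theorem 2.2.** Part (a) is (5.11).

For part (b), take $b=0$ and $X<\ell$. Then $M=M'$ on $[0,X]$, so $G_k=G_k'$ there and $L$ is the identity. By (5.9), applied to a countable dense family of functions, the two point processes have the same factorial moment measures on $[0,x]^j$ for a.e. $x<X$ and all $j$. Their counts on $[0,X]$ have a finite exponential moment, by comparison with a Yule process. So these measures determine the laws. ∎

**Proof of Corollary 2.3.** Suppose that a change date of one model lies in the interior of an epoch of the other. By Theorem 2.2(a), the curves on the two sides of that change both agree near $0$ with the curve of this epoch. This contradicts immediacy. So the change dates coincide, and Theorem 2.2(a) gives the rest. ∎

**Proof of Theorem 2.4.** Suppose that $\pi=\pi_\xi$. By Corollary 4.3, we may assume that $\xi$ has intensity $\bar\mu_0(t)\,dt$. It is then a model in the sense of this section. Apply (5.11) with $(b,X)=(a_{i+1},a_i)$. This gives $\bar\mu_i=\bar\mu_0$ on $[0,\ell_i]$ for every $i\ge1$, contrary to the hypothesis. ∎

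**Proof of Corollary 2.6.** Parts (i) and (ii) of Assumption 1.1 are clear in both cases.

In case (i), normalize so that $f_i(0)=1$. Suppose that $f_i$ and $f_0$ first differ at $k$. The probabilities of the out-degrees below $k$ are then the same under both rules, and
$$\bar\mu_i(t)-\bar\mu_0(t)=\big(f_i(k)-f_0(k)\big)f_0(0)\cdots f_0(k-1)\frac{t^k}{k!}+O(t^{k+1}).$$

In case (ii), $\bar\mu_i(t)=\mathbb E[U_ie^{tU_i}]$ with $U_i=F_i(w)/\mathbb EF_i(w)$. The values near $t=0$ determine the moments of $U_i$, and hence its law.

So in both cases some $\bar\mu_i$ differs from $\bar\mu_0$ arbitrarily close to $0$. ∎

## 6. Consistency of the test

### 6.1. Models with a change

Represent a point process by its ordered points $t_1\le t_2\le\cdots$ in the compact space $[0,\infty]^{\mathbb N}$, with missing points placed at $\infty$. By Fatou's lemma, the condition $\mathbb E\sum_ie^{-t_i}\le1$ is preserved under weak limits. So $\mathcal X$ is compact.

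The map $\xi\mapsto\pi_\xi(S)$ is continuous. To see this, use Skorokhod's representation to make the birth time of every potential individual converge almost surely. Let $E$ be an independent unit exponential variable. The event $\mathsf{BP}(E)\cong S$ depends on finitely many of the indicators $\mathbf 1\{\sigma_v\le E\}$. Almost surely $E$ is not one of the limiting birth times, so these indicators converge.

Hence $\xi\mapsto\|\pi-\pi_\xi\|$ is lower semicontinuous and attains its infimum $\Delta$ on $\mathcal X$. By Theorem 2.1(a), $\Delta_n\to\Delta$ in probability.

Suppose that $\Delta=0$, so that $\pi=\pi_\xi$ for some $\xi\in\mathcal X$. Comparing mean root degrees gives $m(1)=1$. There are two cases.

- If $\mu\{0\}<1$, then $\xi$ is a homogeneous model. This contradicts Theorem 2.4.
- If $\mu\{0\}=1$, then $\pi$ is the law of a critical Galton–Watson tree. The tail of its height decays more slowly than any exponential. So $\pi[Y_z^p]=\infty$ for all $z>1$ and $p>0$, which contradicts (2.1).

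This proves Theorem 2.5(b). ∎

### 6.2. Homogeneous models

Normalize so that $\lambda=1$, and assume without loss of generality that $p\le2$. It suffices to prove
$$\|\hat\pi_n-\pi_\xi\|=O_P((\log n)^{-1/2}).$$

The moment hypothesis says that $\int e^{-x}\,\mathbb E\,\xi[0,x]^p\,dx<\infty$. It implies $m(\theta)<\infty$ for $\theta>1/p$. By Jensen's inequality, it also implies $\sum_{t\in\xi}e^{-t}\in L^p$.

For a function $F$ on trees with values in $[0,1]$, put
$$Z^F(t)=\sum_{v\in\mathsf{BP}(t)}F(\mathsf{BP}(t)_v),$$
with $Z^F(t)=0$ for $t<0$.

*Means.* The probability measure $e^{-t}\mu(dt)$ has a density and an exponential moment. By Stone's decomposition [2, Chapter VII], its renewal measure has the form $c_*\,dt+U_1(dt)$, where $c_*>0$ and $\int e^{\delta t}|U_1|(dt)<\infty$ for some $\delta>0$. We may take $\delta<1-1/p$. It follows that, uniformly in $F$ and $t\in\mathbb R$,
$$\mathbb EZ^F(t)=c_*\pi_\xi[F]e^t+O(e^{(1-\delta)t}). \tag{6.1}$$

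*Moments.* Put $\varepsilon=(1-1/p)/2$, $\theta=1+\varepsilon$, and $A_k=\sum_{|v|=k}e^{-\theta\sigma_v}$. The von Bahr–Esseen inequality [21] states that $\mathbb E|\sum U_i|^p\le2\sum\mathbb E|U_i|^p$ for independent centred variables $U_i$. It gives
$$\|A_{k+1}\|_p\le m(\theta)\|A_k\|_p+C\,m(p\theta)^{k/p}.$$
Since $m(\theta)<1$ and $m(p\theta)<1$, we have $\sum_k\|A_k\|_p<\infty$. Therefore
$$\|Z^F(t)\|_p\le Ce^{(1+\varepsilon)t}. \tag{6.2}$$

*Splitting halfway.* Let $s=\frac12\log n$. Let $\mathcal G$ be the set of individuals born after time $s$ to parents born by time $s$. Nerman's martingale $W_s=\sum_{v\in\mathcal G}e^{-\sigma_v}$ converges almost surely. Under our moment condition, its limit is positive on survival [16, §§2–3].

Fix $0<\rho<\min(\delta,\varepsilon)/4$, and define $t_\pm$ by
$$c_*e^{t_\pm}W_s=n(1\pm n^{-\rho}).$$
On survival, $t_\pm=2s+O(1)$. Condition on the life histories of all individuals born by time $s$, and let $t=t_\pm$. Up to an error of at most $|\mathsf{BP}(s)|=O_P(\sqrt n)$, the count $Z^F(t)$ is a sum of independent terms $Z_v^F(t-\sigma_v)$ over $v\in\mathcal G$.

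We have $\mathbb E\sum_{v\in\mathcal G}e^{-(1-\delta)\sigma_v}=O(e^{\delta s})$. So by (6.1), the conditional mean of this sum is
$$\pi_\xi[F]\,n(1\pm n^{-\rho})+O_P(n^{1-\delta/2}).$$
By (6.2) and the von Bahr–Esseen inequality, its conditional $p$th central moment is at most $Ce^{p(1+\varepsilon)(t-s)}e^sW_s$. The $p$th root of this bound is $O_P(n^{1-\varepsilon/2})$.

Thus $Z^F(t_\pm)$ equals $\pi_\xi[F]\,n(1\pm n^{-\rho})$ up to an error whose conditional mean absolute value is $O_P(n^{1-2\rho})$, uniformly in $F$.

Taking $F=1$ shows that, with probability tending to one, the snapshot is taken between times $t_-$ and $t_+$. It also shows that the snapshot differs from $\mathsf{BP}(t_-)$ by $O_P(n^{1-\rho})$ vertices.

There are at most $4^D$ rooted trees with at most $D$ vertices. With $D=\lfloor\frac\rho4\log n\rfloor$, we obtain
$$\sum_{|S|\le D}|\hat\pi_n(S)-\pi_\xi(S)|=O_P(n^{-\rho/2}).$$
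By (6.1) and Jensen's inequality, $\pi_\xi[|T|^{1/2}]<\infty$, so $\pi_\xi(|T|>D)=O(D^{-1/2})$. Finally,
$$\|\hat\pi_n-\pi_\xi\|\le2\sum_{|S|\le D}|\hat\pi_n(S)-\pi_\xi(S)|+2\pi_\xi(|T|>D)=O_P((\log n)^{-1/2}).$$
This proves Theorem 2.5(a). ∎
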